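# Worst Case Generalization Error of Stochastic Context Free Grammar on Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes can eliminate the redundant nonterminals of a stochastic context free grammar, and its free energy then falls below BIC. We prove that this saving is paid for in prediction. Consider $K\ge3$ nonterminals, $M>K$ terminals and sentences of a fixed length $L>K$, with predicted probabilities floored at order $1/n$. The worst case generalization error of maximum likelihood is $O(1/n)$. That of variational Bayes has exact order $(\log n)/n$ for every symmetric Dirichlet prior. We also find the constant when sentences are long, the emission hyperparameter is $1/2$, the binary rule hyperparameter is at least $1/2$, and the true binary rule probabilities are bounded below. It equals the gap between the BIC coefficient and the variational learning coefficient of a grammar with one nonterminal.

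## 1 Introduction

A stochastic context free grammar (SCFG) explains a sentence by a hidden labelled tree. The number of nonterminals is rarely known, so the fitted grammar usually has more than are needed. Its Fisher information is then singular, and regular asymptotic theory does not apply.

For Bayesian learning, Watanabe [13] obtained the asymptotic free energy of such models, and Yamazaki and Watanabe [14] bounded its coefficient for SCFG. In practice the posterior is often approximated by variational Bayes [1, 7]. The variational free energy has been studied for mixtures [11, 12] and for singular models in normal crossing form [2].

For SCFG it was studied by Hosino, Watanabe and Watanabe [5]. They obtain a learning coefficient $\bar\lambda$ by minimizing a cubic $g(l)$ in the number $l$ of redundant nonterminals in use. Below a critical hyperparameter, these nonterminals are eliminated and $\bar\lambda$ is less than the BIC value $d/2$, where $d$ counts the parameters. Above it, $\bar\lambda=d/2$. They interpret elimination as protection against overfitting.

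Less is known about the generalization error. Nakajima and Watanabe [9] computed it for linear networks at a fixed true distribution. Risk bounds with logarithmic factors are available for latent variable models [10] and for tempered posteriors of mixtures [3]. In the other direction, consistent model selection in regression inflates the worst case risk [4, 8, 15], as Hodges' estimator does. From that literature we borrow the idea of placing the truth just below a detection threshold.

In this paper we show that the elimination found in [5] cannot be strengthened to a uniform $O(1/n)$ guarantee. Under the size conditions of the abstract, every choice of the two hyperparameters loses a factor $\log n$. This includes the phase in which [5] finds no elimination. For hyperparameters at least $1/2$, our lower bound is the *maximum* of the cubic $g$, up to a factor that tends to one with the sentence length. Under the further conditions of Theorem 2, the worst case constant is exactly $d/2-\bar\lambda$. We know of no earlier worst case lower bound for variational Bayesian SCFG.

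The main difficulty is that a rarely used nonterminal costs little free energy, yet may imitate a weak signal. We construct a signal that such nonterminals cannot reproduce.

## 2 SCFG

The grammar has nonterminals $1,\dots,K$, start symbol $1$, and $M$ terminals. Nonterminal $i$ produces the pair $(j,j')$ with probability $a^i_{jj'}$ and the terminal $m$ with probability $b_{im}$. Each $a^i$ and each $b_i$ is a probability vector. We call these vectors *rows* and their entries *rules*. The set $\Theta$ of all $\theta=(a,b)$ has dimension
$$d=K(K^2+M-2).$$

To generate a sentence, choose a binary tree with $L$ leaves uniformly, label it from the root using $a$, and emit terminals at the leaves using $b$. Let $P_\theta(x,y)$ be the probability of the sentence $x$ together with the labelled tree $y$, and put $p_\theta(x)=\sum_yP_\theta(x,y)$. This is the model of [5], with the sum over trees normalized as in [6].

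## 3 Generalization Error and Variational Approximation

### 3.1 Generalization Error

Let $X^n$ be $n$ independent sentences from $p^*=p_{\theta^*}$, with empirical distribution $\hat p$. We write $D$ for Kullback information and $\langle\cdot\rangle$ for expectation. For an estimated distribution $p$, put
$$p_+=(1-1/n)\,p+M^{-L}/n .$$
The generalization error of $p$ is $\langle D(p^*\|p_+)\rangle_{X^n}$. The floor removes the large loss that an unseen sentence can cause. Since $D(p^*\|p)\ge D(p^*\|p_+)+\log(1-1/n)$, all our lower bounds also hold without it.

### 3.2 Variational Bayes

Given a prior $\varphi$, variational Bayes minimizes
$$\Big\langle\log\frac{q(Y^n)\,r(\theta)}{\varphi(\theta)\prod_iP_\theta(X_i,Y_i)}\Big\rangle_{q\,r}\tag{1}$$
over distributions $q$ of the hidden trees and $r$ of the parameter. For each sample we take any global minimizer, and define
$$\bar\theta=\langle\theta\rangle_r,\qquad \bar p=\langle p_\theta\rangle_r,\qquad G_n(\theta^*)=\langle D(p^*\|\bar p_+)\rangle_{X^n}.$$

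## 4 Main Result

We assume the following conditions.

(A1) $K\ge3$, $M>K$ and $L>K$. These numbers stay fixed as $n\to\infty$.

(A2) The true parameter belongs to $\Theta$.

(A3) The rows are independent under the prior. Each $a^i$ is symmetric Dirichlet with hyperparameter $\phi_0>0$, and each $b_i$ is symmetric Dirichlet with hyperparameter $\xi_0>0$.

Define
$$g(l)=l\big[(K^2-1)\phi_0+B\big]-\max(\phi_0-\tfrac12,0)\,l(l+1)(l+2),$$
where
$$B=\begin{cases}(M-1)/2&(\xi_0\ge\frac12),\\[2pt](M-1)\xi_0+(\frac12-\xi_0)(1-\frac1L)(M-K-1)&(\xi_0<\frac12).\end{cases}$$
For $\phi_0,\xi_0\ge1/2$, this is the function $g(l)$ of [5] for one true nonterminal. The corresponding learning coefficient and critical hyperparameter in [5] are
$$\bar\lambda=\min\Big\{(K^2-1)\phi_0+\frac{M-1}2,\ \frac d2\Big\},\qquad \phi_c=\frac{K^2+K+M-1}{2(K+1)}.$$
For $1\le l\le K-2$ we have $(l+1)(l+2)\le K^2-1$, so
$$g(l)\ge l\big[(K^2-1)\min(\phi_0,\tfrac12)+B\big]>0.\tag{2}$$

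**Theorem 1.** *Assume (A1) to (A3). There is $\kappa=\kappa(K,M,L)\in(0,1)$, exponentially small in $L$ for fixed $K$ and $M$, such that for all $\phi_0,\xi_0>0$,*
$$\liminf_{n\to\infty}\frac n{\log n}\sup_{\theta^*\in\Theta}G_n(\theta^*)\ \ge\ (1-\kappa)\max_{1\le l\le K-1}g(l)\ >\ 0 .$$
*The corresponding upper limit is at most*
$$K\big[(K^2-1)\max(\phi_0,\tfrac12)+(M-1)\max(\xi_0,\tfrac12)\big].$$
*In contrast, maximum likelihood has generalization error $O(1/n)$ uniformly on $\Theta$.*

**Theorem 2.** *Assume (A1) to (A3) and $\xi_0=\frac12\le\phi_0$. Fix $0<a_0\le1/(2K^2)$, and let $\Theta'$ consist of the grammars with all $a^i_{jj'}\ge a_0$. There is $L_0(K,M)$ such that for every $L\ge L_0$,*
$$\lim_{n\to\infty}\frac n{\log n}\sup_{\theta^*\in\Theta'}G_n(\theta^*)=\frac d2-\bar\lambda=(K^2-1)\max(\phi_c-\phi_0,0).$$
*If $\phi_0=\frac12$, the same holds with $\Theta$ in place of $\Theta'$, and the limit is $(1-1/K)\,d/2$.*

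The proofs occupy the rest of this section. Write $\Delta=d/2-\bar\lambda$. Implicit constants never depend on $n$ or on the sample. In Sections 4.1 and 4.2 they are also uniform over grammars.

### 4.1 The Variational Penalty

Let $Q$ be a distribution of $(x,y)$. For a rule $e$, let $n_e$ be $n$ times its expected number of uses under $Q$. For a row $\rho$, let $n_\rho=\sum_{e\in\rho}n_e$. Put $\tau_e=\log(1+n_e)$ and $\tau_\rho=\log(1+n_\rho)$. If the row has hyperparameter $\phi$, define its cost by
$$\begin{aligned}V_\rho&=\tfrac12(|\rho|-1)\tau_\rho+(\phi-\tfrac12)\sum_{e\in\rho}(\tau_\rho-\tau_e)\\&=(|\rho|-1)\phi\,\tau_\rho+(\tfrac12-\phi)\Big(\sum_{e\in\rho}\tau_e-\tau_\rho\Big).\end{aligned}\tag{3}$$
Set $V(Q)=\sum_\rho V_\rho$ and $V(\theta)=V(P_\theta)$. Up to a bounded term, this is expression (7) of [5].

Each $\tau_\rho-\tau_e$ lies in $[0,\tau_\rho]$, and it is bounded for the most used rule of the row. Hence
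$$(|\rho|-1)\min(\phi,\tfrac12)\tau_\rho-C\le V_\rho\le(|\rho|-1)\max(\phi,\tfrac12)\tau_\rho+C.\tag{4}$$

**Lemma 1.** *Let $\theta\in\Theta$ and $E=nD(\hat p\|p_\theta)<\infty$. For both $p=\bar p$ and $p=p_{\bar\theta}$,*
$$nD(\hat p\|p)+V(\bar\theta)\le E+V(\theta)+C\log(2+E+\log n).$$

*Proof.* Given $r$, the optimal $q$ is $\prod_iq(Y_i|X_i)$, where
$$q(y|x)\propto\exp\langle\log P_\vartheta(x,y)\rangle_{r(\vartheta)}.\tag{5}$$
We may therefore minimize over distributions $Q(x,y)=\hat p(x)q(y|x)$. Up to a term depending only on the sample, (1) equals $n\langle D(Q\|P_\vartheta)\rangle_r+D(r\|\varphi)$.

Given $Q$, the optimal $r$ is the product of Dirichlet distributions with parameters $n_e+\phi$. The resulting value is
$$W(Q)=-\log\int e^{-nD(Q\|P_\vartheta)}\varphi(\vartheta)\,d\vartheta .$$
This is continuous in $Q$, so a minimizer exists. Uniformly in $\nu\ge0$, the gamma and digamma functions satisfy
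$$\log\Gamma(\nu+\phi)=\nu\log\nu-\nu+(\phi-\tfrac12)\log(1+\nu)+O(1),$$
$$\nu\,\Psi(\nu+\phi)=\nu\log\nu+O(1).$$
Since $D(Q\|P_\vartheta)$ is smallest at $\vartheta_e=n_e/n_\rho$, these give
$$W(Q)=n\min_\vartheta D(Q\|P_\vartheta)+V(Q)+O(1),$$
$$n\langle D(Q\|P_\vartheta)\rangle_r=n\min_\vartheta D(Q\|P_\vartheta)+O(1).$$

Now let $(Q,r)$ be optimal, and put $\bar E=n\langle D(Q\|P_\vartheta)\rangle_r$. The distribution $Q'(x,y)=\hat p(x)P_\theta(y|x)$ has $nD(Q'\|P_\theta)=E$. Thus $W(Q)\le W(Q')$ implies
$$\bar E+V(Q)\le E+V(Q')+O(1).\tag{6}$$
In particular $\bar E\le E+O(\log n)$. By convexity and marginalization, $\bar E$ is an upper bound for each of $nD(\hat p\|\bar p)$, $nD(Q\|P_{\bar\theta})$ and $nD(\hat p\|p_{\bar\theta})$.

A rule or row is used at most $L$ times in a derivation. Also $\sum(\sqrt Q-\sqrt P)^2\le D(Q\|P)$. So the square roots of corresponding counts under $Q$ and $P$ differ by at most $\sqrt{LnD(Q\|P)}$, and
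$$|V(Q)-V(P)|\le C\log(2+nD(Q\|P)).$$
Apply this to $(Q,P_{\bar\theta})$ and $(Q',P_\theta)$ in (6). □

Let $u_j$ and $w_j$ be the expected numbers of leaves and of inner nodes labelled $j$ under $P_\theta$.

**Lemma 2.** *We have*
$$u_j\le Cw_j,\qquad w_j\le Cu_j\ \ (j\ne1),\qquad w_ia^i_{jj'}\le C\min(u_j,u_{j'}).\tag{7}$$
*If $\xi_0=\frac12\le\phi_0$, then*
$$V(\theta)\ge\bar\lambda\log n+\frac{\Delta}{KM}\sum_{j\ne1}\log(1+nu_j)-C.\tag{8}$$

*Proof.* Put $T_{ij}=\sum_{j'}(a^i_{jj'}+a^i_{j'j})$. Every position of depth $1,\dots,L-1$ is a leaf of some tree. Every position of depth $0,\dots,L-2$ is an inner node of some tree. Hence
$$u_j\asymp\sum_{s=1}^{L-1}(T^s)_{1j},\qquad w_j\asymp\sum_{s=0}^{L-2}(T^s)_{1j}.$$
This gives the last two inequalities of (7). A path with $L>K$ vertices repeats a label, and deleting the resulting cycle gives the first.

For (8), let $\alpha_j=\min\{1,\log(1+nu_j)/\log n\}$ and $k(s)=\#\{j:\alpha_j>s\}$. Since $\sum_ju_j=L$, we have $k(s)\ge1$ for $0<s<1$.

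Up to bounded terms, the rows $b_j$ and $a^j$ have $\tau_\rho=\alpha_j\log n$, except that $a^1$ has $\tau_\rho=\log n$. By (7), the rule $i\to jj'$ satisfies
$$\tau_\rho-\tau_e\ge\max\{\alpha_i-\min(\alpha_j,\alpha_{j'}),0\}\log n-C.$$
The sum of these maxima over $i,j,j'$ is $\int_0^1k(s)(K^2-k(s)^2)\,ds$. The first form of (3) therefore yields
$$V(\theta)\ge\Big[\int_0^1\lambda_{k(s)}\,ds+\frac{K^2-1}2(1-\alpha_1)\Big]\log n-C,$$
where
$$\lambda_k=\tfrac12k(K^2+M-2)+(\phi_0-\tfrac12)k(K^2-k^2).$$

The function $\lambda_k$ is concave in $k$, with $\lambda_K=d/2$ and $\lambda_1\ge\bar\lambda$. Thus $\lambda_k\ge\bar\lambda+(k-1)\Delta/(K-1)$. Both $\Delta/(K-1)$ and $(K^2-1)/2$ are at least $\Delta/(KM)$. Finally,
$$\int_0^1(k(s)-1)\,ds+(1-\alpha_1)=\sum_{j\ne1}\alpha_j .$$
This proves (8). □

### 4.2 Upper Bounds

Put $\ell(\nu,\nu')=\nu\log(\nu/\nu')-\nu+\nu'$. Then $0\le\ell(\nu,\nu')\le(\nu-\nu')^2/\nu'$, and
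$$nD(p\|p')=\sum_x\ell(np(x),np'(x)).$$

**Lemma 3.** *For every $\delta>0$ and every estimated distribution $p$,*
$$n\langle D(p^*\|p_+)\rangle\le(1+\delta)\,n\langle D(\hat p\|p)\rangle+C_\delta .$$

*Proof.* Fix $\nu'\ge M^{-L}$, and put $F(s)=\sqrt{\ell(s^2,\nu')}$ and $z=s^2/\nu'$. Then $z\le C(1+F^2)$. For $z\ne1$,
$$F'(s)^2=\frac{z\log^2z}{z\log z-z+1}\le C\log(e+z)\le C'(1+F).$$
So $\sqrt{1+F}$ is Lipschitz, uniformly in $\nu'$. Taking fourth powers, for all $\nu,\hat\nu\ge0$ we get
$$\ell(\nu,\nu')\le(1+\delta)\ell(\hat\nu,\nu')+C_\delta\big(1+|\sqrt{\hat\nu}-\sqrt\nu|^4\big).$$

Take $\nu=np^*(x)$, $\hat\nu=n\hat p(x)$ and $\nu'=np_+(x)$. The fourth power is at most $(\hat\nu-\nu)^4/\nu^2$, and also at most $(\hat\nu-\nu)^2$. Using the first bound for $\nu\ge1$ and the second for $\nu<1$, binomial moments show that its expectation is at most $4$. Now sum over $x$ and use $D(\hat p\|p_+)\le D(\hat p\|p)+2/n$. □

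We have $n\langle D(\hat p\|p^*)\rangle\le M^L$. The maximum likelihood distribution is at least as close to $\hat p$ as $p^*$ is, so Lemma 3 gives its $O(1/n)$ bound.

For variational Bayes, Lemma 1 with $\theta=\theta^*$ and Lemma 3 give
$$nG_n(\theta^*)\le(1+\delta)\big[V(\theta^*)-\inf_\Theta V\big]+O_\delta(\log\log n).$$
By (4), this proves the upper bound of Theorem 1.

Under the conditions of Theorem 2, (3) gives $V(\theta^*)\le\frac d2\log n+C$ on $\Theta'$. The same holds on all of $\Theta$ if $\phi_0=\frac12$. Together with (8), this proves the upper bound $\Delta$, for every $L>K$.

### 4.3 The Hard Grammars

Fix $l\in\{1,\dots,K-1\}$ and put $k=l+1$. Divide the terminals into three groups:

- a blank $o$;
- one *marker* $z_j$ for each $k<j\le K$;
- a set $R=\{1,\dots,N\}$ of rare letters, where $N=M-1-(K-k)\ge k$.

Inner products on $\{1,\dots,k\}$, $R$ and $R^L$ refer to the uniform distribution. Let $v_0,\dots,v_{l-1}$ be an orthonormal basis of the space $U$ of mean zero polynomials on $R$ of degree at most $l$. Let $\chi_0,\dots,\chi_{l-1}$ be orthonormal mean zero functions on $\{1,\dots,k\}$ with $\chi_0(1)>0$. Put
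$$\pi_0=\frac12+\frac1{2l},\qquad\sigma_0=\frac{\sqrt{\pi_0}}4,\qquad\pi_s=\frac1{2l},\qquad\sigma_s=\sqrt{\frac{\pi_s}{\pi_0}}\qquad(1\le s<l).$$

The construction has two constants $\beta,t>0$. Define
$$\zeta=\frac{\log^2n}n,\qquad\bar\zeta=1-(K-k)\zeta,\qquad\bar\zeta^{\,L-1}\epsilon^L=\frac{t\log n}n,$$
where the last equation determines $\epsilon>0$. For $i,j,j'\le k$ and $m\in R$, the true grammar $\theta^*$ has
$$a^i_{jj'}=\frac{\bar\zeta}{k^2}\Big[1+\beta\chi_0(i)\sum_s\sigma_s\chi_s(j)\chi_s(j')\Big],$$
$$b_{io}=1-\epsilon,\qquad b_{im}=\frac\epsilon N\Big[1+\beta\sum_s\chi_s(i)v_s(m)\Big].$$
For $i\le k<j$ it has $a^i_{jj}=\zeta$, $a^j_{jj}=1$ and $b_{jz_j}=1$. All other rules have probability zero. We take $\beta$ so small that both brackets are at least $1/2$. Then $\theta^*\in\Theta'$ when $k=K$.

We compare $\theta^*$ with a grammar $\theta^0$ that does not use the nonterminals $2,\dots,k$. It has
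$$a^1_{11}=\bar\zeta,\qquad a^1_{jj}=\zeta\ \ (j>k),\qquad b_{1o}=1-\epsilon,\qquad b_{1m}=\epsilon/N\ \ (m\in R),$$
and the same rows as $\theta^*$ for $j>k$. Its distribution $p^0$ is constant on $R^L$, with total mass $t\log n/n$ there.

Call a word $\omega\in\{0,\dots,l-1\}^L$ *admissible* if it is a concatenation of blocks $0$ and $ss$ with $s\ge1$. This decomposition is unique. Let $J(\omega)$ be the number of blocks, and let $\pi(\omega)$ be the product of their weights $\pi_s$. Let $c_J$ be $4^{-J}$ times the number of binary trees with $J$ leaves. Define the unit vector
$$h=\sum_{\omega\text{ admissible}}h_\omega\,v_{\omega_1}\otimes\dots\otimes v_{\omega_L},\qquad h_\omega\propto c_{J(\omega)}\sqrt{\pi(\omega)}.$$

**Lemma 4.** *Outside $R^L$ we have $p^*=p^0$. On $R^L$ we have $p^*=(1+\eta h)p^0$, where $\eta$ is a positive constant times $\beta^{2L-1}$.*

*Proof.* Fix a tree and the nodes at which a rule of probability $\zeta$ is applied. Treat those nodes as leaves, and compute inside probabilities as functions on $\{1,\dots,k\}$. Apart from the factor $\bar\zeta$, an inner node combines its children by the bilinear product
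$$1*1=1,\qquad1*\chi_s=\chi_s*1=0,\qquad\chi_s*\chi_{s'}=\delta_{ss'}\,\beta\sigma_s\chi_0 .$$
The new leaves and the blanks carry constant functions. A rare letter $m$ carries $\frac\epsilon N(1+\beta\sum_sv_s(m)\chi_s)$.

Expand at every leaf. The terms with only constants sum to $p^0(x)$. A term with both a constant and a $\chi$ vanishes at a smallest subtree containing both. Terms with only $\chi$'s occur only when $x\in R^L$.

Such a term, with indices $\omega$, survives exactly when every leaf of index $s\ge1$ has a sibling leaf of the same index. So $\omega$ is admissible, and the surviving trees correspond to the binary trees on its $J$ blocks. Each contributes $\beta^{2L-1}\chi_0(1)\sigma_0^{J-1}\prod\sigma_s$, with the product over the blocks $ss$. By the choice of the $\sigma_s$, the total is proportional to $c_J\sqrt{\pi(\omega)}$. □

Thus, as with a parity check, one blank erases the whole signal. For $f:R^L\to[-1,\infty)$, define
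$$H(f)=N^{-L}\sum_{x\in R^L}\ell\big(1+\eta h(x),\,1+f(x)\big).$$
Call a subspace $S\subset\mathbb R^R$ with $\dim S\le l$ *deficient* if at least one of the following holds:

1. $\dim S<l$;
2. $S$ contains a nonzero nonnegative vector;
3. $1+S$ contains a vector with more than $l$ zeros.

**Lemma 5.** *There is $\kappa$ as in Theorem 1 such that, for all sufficiently small $\beta$,*
$$H(f)\ge(1-\kappa)H(0)$$
*whenever $f\ge-1$ and $f\in S^{\otimes L}$ for a deficient $S$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $S$. We claim that there is $\gamma\in(0,1)$, depending only on $K$ and $M$, such that every deficient $S$ has
$$\|\Pi v_s\|^2\le1-\gamma\quad\text{for some }s.\tag{9}$$
Otherwise a sequence of deficient subspaces, eventually of dimension $l$, would converge to $U$. Normalize the vectors in condition 2 or 3 and take a limit. Condition 2 gives a nonzero nonnegative function of mean zero. Condition 3 gives a nonzero polynomial of degree at most $l$ with more than $l$ zeros. Both are impossible.

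Fix $s$ as in (9). Cut the positions into $\lfloor L/4\rfloor$ consecutive windows of length four, and let $\nu(\omega)$ count the windows that read $0ss0$. Applying $\Pi$ only at the second position of each window gives an upper bound for $\|\Pi^{\otimes L}h\|$.

Group the admissible words by their letters at all other positions. Different groups remain orthogonal after the projection. If the other three letters of a window are $0,s,0$, admissibility forces the second letter to be $s$. Each such window therefore contributes a tensor factor $v_s$ to its whole group. Hence
$$\|\Pi^{\otimes L}h\|^2\le\sum_\omega h_\omega^2(1-\gamma)^{\nu(\omega)}.\tag{10}$$
Let $\kappa_0$ be the largest value of the right side over $l$ and $s$. Since $L\ge4$, we have $0<\kappa_0<1$.

To estimate $\kappa_0$, concatenate independent blocks drawn from $\pi$. A block ends at position $L$ with probability at least $1/2$, so $\sum_\omega\pi(\omega)\ge1/2$. From $c_{J+1}/c_J=(2J-1)/(2J+2)$, the sequence $c_J$ decreases and $J^2c_J$ does not. Since $L/2\le J\le L$, it follows that $h_\omega^2\le32\,\pi(\omega)$.

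In the random concatenation, each even-numbered window reads $0ss0$ with probability at least $2^{-8}/l$, conditionally on all letters before the preceding window. Thus
$$\kappa_0\le32\,(1-2^{-8}\gamma/K)^{\lfloor L/8\rfloor}.$$

By (10), $\|f-\eta h\|^2\ge(1-\kappa_0)\eta^2$. As $\beta\to0$, the functions with $H(f)\le H(0)$ tend uniformly to zero. For these functions, Taylor expansion gives $H(f)=(\frac12+o(1))\|f-\eta h\|^2$ uniformly. So $\kappa=\sqrt{\kappa_0}$ works. □

From now on $\beta$ is fixed as in Lemma 5.

### 4.4 Lower Bound in Theorem 1

Call a sample of positive probability *typical* if
$$\sum_{x:\,p^*(x)>0}\frac{n(\hat p(x)-p^*(x))^2}{p^*(x)}\le\sqrt{\log n}.$$
By Markov's inequality, the sample is typical with probability tending to one. It therefore suffices to show that every sequence of typical samples with $n\to\infty$ has a subsequence along which the claimed bound holds. We pass to subsequences freely. The symbols $a,b,u$ now refer to $\bar\theta$.

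Lemma 1 with $\theta=\theta^*$ gives $nD(\hat p\|p_{\bar\theta})=O(\log n)$. By the triangle inequality for Hellinger distance, every set $A$ of sentences satisfies
$$\Big|\sqrt{p_{\bar\theta}(A)}-\sqrt{p^*(A)}\Big|=O\big(\sqrt{\log n/n}\big).\tag{11}$$
We may thus assume that $p_{\bar\theta}/p^0\to1+f$ on $R^L$. Also $\hat p/p^0\to1+\eta h$ there.

**Lemma 6.** *The lower limits of $nD(\hat p\|p_{\bar\theta})/\log n$ and of $nD(p^*\|\bar p_+)/\log n$ are both at least $tH(f)$.*

*Proof.* For the first claim, keep only the terms $\ell$ with $x\in R^L$. The second follows in the same way once we show that $\bar p(x)=p_{\bar\theta}(x)+o(\log n/n)$ on $R^L$.

We have $\exp\langle\log\vartheta_e\rangle_r\asymp\bar\theta_e$. By (5), the optimal $Q$ satisfies
$$Q(x,y)\asymp P_{\bar\theta}(x,y)\,\hat p(x)/p_{\bar\theta}(x).$$
Hence $P_{\bar\theta}(x,y)\le CQ(x,y)$ for $x\in R^L$. The Dirichlet moment formula shows that $\langle P_\vartheta(x,y)\rangle_r/P_{\bar\theta}(x,y)$ is bounded. It also shows that this ratio tends to one if every rule of the derivation has $n_e\ge\sqrt{\log n}$ under $Q$. Every other derivation has $Q(x,y)\le\sqrt{\log n}/n$, so it is negligible in both distributions. □

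**Lemma 7.** *Along a subsequence, at least one of the following holds.*

*(a) $f\in S^{\otimes L}$ for a deficient $S$.*

*(b) $V(\bar\theta)\ge V(\theta^0)+(g(l)-o(1))\log n$.*

*Proof.* First we show that the markers occupy $K-k$ nonterminals. Let $z$ be a marker. Under $p^*$, the events $\{x_1=z\}$ and $\{x_1=x_2=z\}$ have the same probability, of order $\zeta$. By (11), their ratio under $p_{\bar\theta}$ tends to one. Emissions are independent given the labels, so
$$p_{\bar\theta}(x_1=x_2=z)\le p_{\bar\theta}(x_1=z)\max_jb_{jz}.$$
Thus some nonterminal $j$ has $b_{jz}\to1$, and (11) gives $u_j=O(\zeta)$. Different markers give different nonterminals. Choose one for each marker, call these *reserved*, and let $I$ be the set of the other $k$ nonterminals.

Consider a derivation of a sentence without markers that has a reserved leaf. Changing the emission of that leaf to its marker multiplies the probability by a factor tending to infinity. The new sentence contains exactly one marker, so it has $p^*=0$ and, by (11), $p_{\bar\theta}=O(\log n/n)$. The original derivation therefore has probability $o(\epsilon^L)$.

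Next we locate $f$. For $j\in I$, put
$$\tilde b_j=\big(b_{jo},\,(Nb_{jm}/\epsilon)_{m\in R}\big)\in\mathbb R\oplus\mathbb R^R.$$
A sentence over $\{o\}\cup R$ that contains a blank has $p^*\ge c\epsilon^{L-1}\gg\log n/n$. By (11), $p_{\bar\theta}/p^*\to1$ on these sentences. If $P$ denotes the distribution of the leaf labels, we obtain
$$\sum_{j_1,\dots,j_L\in I}P(j_1,\dots,j_L)\,\tilde b_{j_1}\otimes\dots\otimes\tilde b_{j_L}\ \longrightarrow\ \mathbf 1^{\otimes L}+f,\tag{12}$$
where $\mathbf 1$ is the all-ones vector and $f$ is extended by zero.

Choose $k$-dimensional subspaces containing the $\tilde b_j$, and let $\Lambda$ be a limit of them. The right side of (12) lies in $\Lambda^{\otimes L}$. Evaluating its last $L-1$ positions at $o$ shows that $\mathbf 1\in\Lambda$. Hence
$$f\in S^{\otimes L},\qquad S=\Lambda\cap\mathbb R^R,\qquad\dim S=l.$$

If some $\tilde b_j$ is unbounded, its normalized limit is a nonzero nonnegative vector of $S$, and (a) holds. So assume that all $\tilde b_j$ converge.

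If $u_j\to0$ for some $j\in I$, the terms containing $j$ disappear from (12). Repeating the argument with the span of the other $k-1$ limits gives a subspace $S$ of dimension less than $l$, and (a) holds. So assume that all $u_j$ with $j\in I$ are bounded below.

Then $b_{jo}\to1$ for $j\in I$, and the $R$-part of $\lim\tilde b_j$ lies in $1+S$. If one of these vectors has more than $l$ zeros, (a) holds. In the remaining case, each $j\in I$ has $b_{jm}=O(\epsilon)$ for all $m\in R$, and $b_{jm}\asymp\epsilon$ for at least $N-l$ of them.

We show that (b) holds in this case. We use the second form of (3), divide all costs by $\log n$, and omit $o(1)$ terms. The cost of $\theta^0$ is $(K^2-1)\phi_0+B_0$, where
$$B_0=(M-1)\xi_0+(\tfrac12-\xi_0)(1-\tfrac1L)N .$$
Let $j\in I$. By (7), the row $a^j$ is used order $n$ times, and a rule with a reserved child is used $O(\log^2n)$ times. Only $k^2$ rules of the row remain, so it costs at least
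$$(K^2-1)\phi_0-\max(\phi_0-\tfrac12,0)(k^2-1).$$
Markers are also emitted only $O(\log^2n)$ times, so the row $b_j$ costs at least
$$B_0-\max(\tfrac12-\xi_0,0)(1-\tfrac1L)\,l .$$
The other rows have nonnegative cost by (4).

Sum over the $k$ elements of $I$ and subtract the cost of $\theta^0$. The binary rules give
$$l(K^2-1)\phi_0-\max(\phi_0-\tfrac12,0)\,l(l+1)(l+2).$$
Since $N-k=M-K-1$ and $N\le M-1$, the emissions give
$$l\big[B_0-\max(\tfrac12-\xi_0,0)(1-\tfrac1L)k\big]\ge lB.$$
The total is at least $g(l)$. □

Now take $l$ with $g(l)>0$ and $0<\delta<g(l)$. Choose $t$ so that $tH(0)=g(l)-\delta$. By Lemma 4 and typicality,
$$nD(\hat p\|p^0)=(g(l)-\delta+o(1))\log n .$$
Lemma 1 with $\theta=\theta^0$ then excludes (b). Hence (a) holds, and Lemmas 5 and 6 give
$$\liminf\frac n{\log n}D(p^*\|\bar p_+)\ge tH(f)\ge(1-\kappa)(g(l)-\delta).$$
Since $l$ and $\delta$ are arbitrary, and the maximum is positive by (2), Theorem 1 follows. □

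### 4.5 Lower Bound in Theorem 2

We may assume $\Delta>0$. Take $k=K$, so there are no markers. Then $g(K-1)=\Delta$ and $V(\theta^0)=(\bar\lambda+o(1))\log n$. To remove the factor $1-\kappa$, we determine how much of the signal can be fitted at no extra cost.

Let $A=(A_{jj'})_{j,j'\ge2}$ be a nonnegative matrix and let $\vartheta\in\Theta$. For $x\in R^L$, let $f_{A,\vartheta}(x)$ be the total weight under $\vartheta$ of the derivations of $x$ in which only the root is labelled $1$, computed with $A$ in place of $a^1$. Let $\mathcal F$ be the set of these functions, and put $H_*=\inf_{\mathcal F}H$.

Each element of $\mathcal F$ lies in $S^{\otimes L}$ for a space $S$ spanned by $K-1=l$ nonnegative vectors. Such a space is deficient. Since $0\in\mathcal F$, Lemma 5 gives
$$0<(1-\kappa)H(0)\le H_*\le H(0).$$

**Lemma 8.** *Suppose a sequence of grammars $\theta$ has $u_j\le n^{-1+1/(2L)}$ for $j\ne1$, and $b_{1m}\sim\epsilon/N$ for $m\in R$. Then, on $R^L$,*
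$$p_\theta/p^0=1+f_{A,\theta}+o(1),\qquad\text{where } A_{jj'}=(N/\epsilon)^La^1_{jj'} .$$

*Proof.* Put $\bar u=n^{-1+1/(2L)}$. By (7), $1-a^1_{11}=O(\bar u)$. Divide the derivations of $x\in R^L$ into four classes.

- Those using only the label $1$ contribute $(1+o(1))p^0(x)$.
- Those with another label and with a leaf labelled $1$ contribute $O(\bar u\epsilon)=o(1/n)$.
- Those with no leaf labelled $1$, but with a node labelled $1$ below the root, use rules of $a^1$ other than $1\to11$ at least twice. They contribute $O(\bar u^2)=o(1/n)$.
- The rest contribute $p^0(x)f_{A,\theta}(x)$. □

Fix $f'=f_{A,\vartheta}\in\mathcal F$. Define $\theta'$ by taking the rows of nonterminals $2,\dots,K$ from $\vartheta$ and the row $b_1$ from $\theta^0$. Set $a^1_{jj'}=(\epsilon/N)^LA_{jj'}$ for $j,j'\ge2$, and give the remaining mass to $1\to11$. Under $\theta'$ we have $u_j=O(\log n/n)$ for $j\ne1$. Hence $V(\theta')=(\bar\lambda+o(1))\log n$, and Lemma 8 gives $p_{\theta'}/p^0\to1+f'$ on $R^L$.

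Outside $R^L$, we have $n|p_{\theta'}-p^*|=O(\log n)$ and $np^*\ge cn^{1/L}$. For typical samples, these sentences contribute $o(\log n)$ to $nD(\hat p\|p_{\theta'})$. Therefore
$$nD(\hat p\|p_{\theta'})=(tH(f')+o(1))\log n .$$

Fix $0<\delta<\Delta$ and choose $t$ so that $tH_*=\Delta-\delta$. Take typical samples and a limit $f$ as in Section 4.4. We may assume that $V(\bar\theta)/\log n\to\bar\lambda+\mu$. Apply Lemmas 1 and 6 with each $\theta'$, and take the infimum over $f'$. This gives
$$tH(f)+\mu\le tH_*=\Delta-\delta.\tag{13}$$

In particular $\mu<\Delta$, which excludes (b) of Lemma 7. By (a) and Lemma 5, $H(f)\ge(1-\kappa)H_*$. Substituting this in (13) gives $\mu\le\kappa\Delta$. Then (8) shows that $\bar\theta$ satisfies
$$\sum_{j\ne1}\log(1+nu_j)\le(KM\kappa+o(1))\log n .$$

Because $\kappa$ is exponentially small in $L$, there is $L_0(K,M)$ such that $KM\kappa<1/(2L)$ for all $L\ge L_0$. For these $L$, we eventually have $u_j\le n^{-1+1/(2L)}=o(\epsilon)$ for $j\ne1$. Applying (11) to $\{x_1=m\}$ then gives $b_{1m}\sim\epsilon/N$.

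Lemma 8 now places $f$ in the closure of $\mathcal F$. Since $H$ is continuous on nonnegative functions, $tH(f)\ge tH_*=\Delta-\delta$. Lemma 6 gives the lower bound $\Delta-\delta$, and letting $\delta\to0$ proves Theorem 2. □

## 5 Discussion

First, for $\phi_0,\xi_0\ge1/2$ one cubic controls both quantities. The coefficient of [5] is determined by the minimum of $g$, and the lower bound of Theorem 1 by its maximum. In the setting of Theorem 2, the learning coefficient $\bar\lambda$ and the worst case constant add up to exactly $d/2$. Lowering $\bar\lambda$ through $\phi_0$ raises that constant by the same amount.

Second, passing the critical hyperparameter removes the leading term on $\Theta'$ in Theorem 2, but it does not do so on $\Theta$. A single marker that occurs about $\log^2n$ times reserves a nonterminal. The choice $l=K-1$ is then unavailable, and every remaining $l\ge1$ has $g(l)>0$ by (2).

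For example, take $K=5$, $M=10$, $\xi_0=1/2$ and long sentences. At $\phi_0=1/2$, the constant over $\Theta$ is exactly $66$. At $\phi_0=\phi_c=13/4$, the values $g(1),\dots,g(4)$ are $66,\ 99,\ 82.5,\ 0$. The constant over $\Theta$ is then at least $99(1-\kappa)$, although $\bar\lambda$ equals the BIC coefficient.

Third, the theorems limit what tuning can achieve. Among $\phi_0,\xi_0\ge1/2$, the best constant over $\Theta$ lies between
$$(1-\kappa)\Big(1-\frac2K\Big)\frac d2\qquad\text{and}\qquad\Big(1-\frac1K\Big)\frac d2 .$$
For arbitrary positive hyperparameters, (2) shows that it is at least $\frac12(1-\kappa)(1-1/L)(K-2)(M-K-1)$.

Finally, the hard grammars depend on $n$, so our results do not contradict a benefit of elimination at a fixed true grammar. They concern global minimizers as $n\to\infty$. We have not estimated $L_0$ or the required sample size, and both may be large. Outside Theorem 2 we determine the order of the error but not its exact constant. We make no claim about exact Bayesian learning.

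## 6 Conclusion

For SCFG with $K\ge3$ and $M,L>K$, the floored variational Bayes predictor has worst case generalization error of order $(\log n)/n$ under every symmetric Dirichlet prior, whereas floored maximum likelihood attains $O(1/n)$. For long sentences, $\xi_0=\frac12\le\phi_0$ and true binary rules bounded below, the constant is exactly the free energy saving $d/2-\bar\lambda$.
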